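# An Exact Algorithm Faster than $3^m$ for the Competitive Facility Location Problem with the Prescribed Choice of Suppliers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A leader and a follower open facilities in turn at $m$ sites and compete for $n$ consumers. Enumeration solves this bilevel problem in about $3^m$ steps. We show that it can be solved exponentially faster when each consumer is served by the open facility that he prefers most. For nonnegative integer data not exceeding $P$, we find an optimal noncooperative solution in time $2.66^mP^2\,\mathrm{poly}(m,n,\log P)$, for arbitrary preferences and without monotonicity of profits. For integers of any size, a Las Vegas algorithm takes $2.999^m\,\mathrm{poly}(m,n,\log P)$ expected operations when additions and comparisons have unit cost. Two reductions indicate the limits of these results. If the follower chooses suppliers freely, then time $c^m\,\mathrm{poly}(m,n,P)$ with $c<3$ would give base less than 2 for satisfiability of conjunctive normal forms of unrestricted width. For the prescribed choice, even with monotone profits, $c=2$ would give time $O(1.569^N)$ for the maximum cut in graphs with $N$ vertices.

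Keywords: *bilevel programming, competitive location, optimal noncooperative solution, exact exponential algorithm, matrix multiplication*

## INTRODUCTION

We study the competitive facility location problem of Beresnev and Mel'nikov [1]. The leader opens a set of facilities, the follower answers with another set, and each consumer goes to the owner of the open facility that he ranks highest. Both sides pay fixed costs and maximize profit. The problem is $\Sigma_2^p$-hard [2], and even the value of a single decision of the leader depends on an NP-hard problem of the follower.

The model has two versions. Under the *prescribed choice of suppliers* [1], the consumer is served by his most preferred open facility. Under the *free choice* [3, 4], the follower decides which facility serves a captured consumer. Both versions have been solved by branch-and-bound algorithms with similar upper bounds, and the experiments of [1] reach 40 to 60 sites. Exact methods for related models [5, 6] are also assessed by experiment.

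Every site belongs to the leader, belongs to the follower, or stays closed, so there are $3^m$ outcomes. We know of no earlier algorithm for the general problem whose worst-case bound has a smaller base. Improvements over enumeration are known for single-level location problems [7], but here the follower's answer must be accounted for at each of the $2^m$ decisions of the leader.

In this article we show that the base 3 can be lowered, and that the rule for choosing suppliers is what makes this possible. Let the finite data be nonnegative integers not exceeding $P$, and let $\omega$ be the exponent of matrix multiplication.

For the prescribed choice, we compute the leader's profit at *all* his decisions in time
$$\bigl(1+2^{(3\omega-2)/7}+\varepsilon\bigr)^m P^2\,\mathrm{poly}(m,n,\log P)$$
for every fixed $\varepsilon>0$ (Theorem 1). The base is below $2.889$ with Strassen's algorithm, below $2.66$ with $\omega<2.372$ [8], and below $2.601$ with the bound $\omega\le 9/4$ of the preprint [9]. The factor $P^2$ can be removed at the price of randomization, unit-cost arithmetic, and the base $2.999$. This last result uses the subcubic $(\min,+)$-product of [10].

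For the free choice, an algorithm with time $c^m\mathrm{poly}(m,n,P)$ and $c<3$ would decide satisfiability of every conjunctive normal form (CNF) with $N$ variables and $M$ clauses in time $(2-\varepsilon)^N\mathrm{poly}(N+M)$ for some $\varepsilon>0$ (Theorem 2). Subexponential algorithms for formulas of fixed width have recently been announced; see [11, 12]. We therefore make no use of the Strong Exponential Time Hypothesis and reduce from formulas of unrestricted width, for which, as far as we know, no such algorithm has been found.

For the prescribed choice with monotone profits, which is exactly the setting of [1], time $c^m\mathrm{poly}(m,n,P)$ would give the base $2(c/3)^{3/5}+\varepsilon$ for the maximum cut problem (Theorem 3). We do not determine the optimal base for the prescribed choice. Our algorithm also needs exponential memory and is not meant as a practical substitute for branch and bound.

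Several tools are borrowed. Splitting the variables in order to apply matrix multiplication is due to Williams [13]. Weighted rectangle coverings of the disjointness matrix are studied in [14]. Encoding groups of Boolean variables by blocks with three states per element is a device of [15]. We also use the width reduction of Schuler [16] and the coding idea of Kuznetsov and Tsybakov [17]. Our contributions are the linearization that the prescribed choice permits, a covering adapted to matrix products, and the two reductions.

In Section 1 we state the problem and linearize it. Section 2 constructs the covering, and Section 3 gives the algorithm. Sections 4 and 5 contain the reductions. All logarithms are binary unless another base is shown.

## 1. THE PROBLEM AND THE RULES FOR CHOOSING SUPPLIERS

Let $I=\{1,\dots,m\}$ be the set of sites and $J=\{1,\dots,n\}$ the set of consumers. Consumer $j$ has a linear order $\succ_j$ on $I$, and $i_j(Y)$ denotes his most preferred element of a nonempty set $Y\subseteq I$. Serving $j$ at site $i$ brings the profit $p_{ij}$. Opening site $i$ costs the leader $f_i$ and the follower $g_i$. As in [1], a cost may be $+\infty$. All other data are integers in $[0,P]$, where $P\ge1$.

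The leader opens $X\subseteq I$, and then the follower opens $Z\subseteq I\setminus X$. Put $Y=X\cup Z$. Consumer $j$ is captured by the owner of $i_j(Y)$; if $Y=\varnothing$, nobody is served. We distinguish two rules.

- Under the *prescribed choice*, the capturing side receives $p_{i_j(Y)j}$.
- Under the *free choice*, the follower may serve a captured consumer at any site of $Z$ that this consumer prefers to all sites of $X$, and receives the largest of the corresponding profits. The leader is paid as before.

The profit of a side is its revenue minus its opening costs. The profits $p_{ij}$ are *monotone* if $i\succ_j k$ implies $p_{ij}\ge p_{kj}$. In that case the two rules coincide.

A response $Z$ to $X$ is *noncooperative* if it maximizes the follower's profit and, subject to this, minimizes the leader's profit. Let $L(X)$ be the leader's profit at such a response. An *optimal noncooperative solution* consists of a maximizer of $L$ and a noncooperative response to it. With the prescribed choice this is problem (1)–(8) of [1] with the assignment variables eliminated, and $L$ is the pseudo-Boolean function maximized there. We do not assume monotonicity unless we say so.

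Under the prescribed choice, the revenue of an open facility depends on which sites are open but not on who owns them. For $i\in Y$ it equals
$$r_i(Y)=\sum_{j:\ i_j(Y)=i}p_{ij}.$$
Put $Q=nP+1$ and replace every infinite $g_i$ by $Q$. The follower still never opens such a site, since his profit would be negative. Define
$$\varphi_0(Y)=Q\sum_{i\in Y}\bigl(r_i(Y)-g_i\bigr),\qquad \varphi_i(Y)=-Q\bigl(r_i(Y)-g_i\bigr)-r_i(Y)\quad(i\in Y),$$
$$\Phi(X)=\max_{Y\supseteq X}\Bigl(\varphi_0(Y)+\sum_{i\in X}\varphi_i(Y)\Bigr).\tag{1}$$

**Lemma 1.** *Under the prescribed choice, $L(X)=V(X)-\sum_{i\in X}f_i$, where $V(X)\in\{0,\dots,Q-1\}$ is the residue of $-\Phi(X)$ modulo $Q$.*

*Proof.* The expression maximized in (1) equals $QF-V$, where
$$F=\sum_{i\in Y\setminus X}\bigl(r_i(Y)-g_i\bigr),\qquad V=\sum_{i\in X}r_i(Y)$$
are the follower's profit and the leader's revenue. Both are integers, and $0\le V<Q$. Hence a maximizer first maximizes $F$ and then minimizes $V$, so it is a noncooperative response. Finally, $-\Phi(X)\equiv V\pmod Q$. Lemma 1 is proved. □

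Thus the two levels of the problem and its tie-breaking rule are expressed by the upper envelope of $2^m$ affine functions of $X$. The function indexed by $Y$ is defined only on the subsets of $Y$.

## 2. COVERING NESTED PAIRS BY RECTANGLES

A *rectangle* is a pair $(\mathcal A,\mathcal B)$ of nonempty families of sets such that $X\subseteq Y$ for all $X\in\mathcal A$ and $Y\in\mathcal B$. It *covers* all these pairs $(X,Y)$. On a rectangle, the restriction $Y\supseteq X$ in (1) holds automatically. We need a covering by rectangles in which both families are large on average.

For $x,y\ge0$ put
$$E(x,y)=(x+y)\log(x+y)-x\log x-y\log y,$$
with $0\log0=0$. This function is nondecreasing in each argument and does not exceed $x+y$. For integers $x$ and $y$ we have the standard estimates
$$\frac{2^{E(x,y)}}{x+y+1}\le\binom{x+y}{x}\le2^{E(x,y)}.\tag{2}$$

**Lemma 2.** *For all $x,y\ge0$,*
$$E(x,y)-\tfrac12E(x,\tfrac34y)\le\tfrac47(x+y),\qquad E(x,y)-E(x,\tfrac14y)\le\tfrac47(x+y).$$

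*Proof.* Let $\psi(x,y)=E(x,y)-\lambda E(x,\nu y)$ with $0<\lambda,\nu\le1$. The second derivative of $\psi$ in $x$ along the segment $x+y=1$ is
$$-\frac1{xy\ln2}\Bigl(1-\frac{\lambda\nu}{x+\nu y}\Bigr)\le0.$$
Since $\psi$ is homogeneous of degree 1, it is concave on the quadrant. Therefore $\psi(x,y)\le x\psi_x+y\psi_y$, where the derivatives
$$\psi_x=\log\frac{x+y}{x}-\lambda\log\frac{x+\nu y}{x},\qquad \psi_y=\log\frac{x+y}{y}-\lambda\nu\log\frac{x+\nu y}{\nu y}$$
are taken at any fixed interior point. For $(\lambda,\nu)=(\frac12,\frac34)$ take the point $(15,14)$:
$$\psi_x=\log\tfrac{29}{15}-\tfrac12\log\tfrac{17}{10}<0.569,\qquad \psi_y=\log\tfrac{29}{14}-\tfrac38\log\tfrac{17}{7}<0.571.$$
For $(\lambda,\nu)=(1,\frac14)$ take the point $(4,3)$:
$$\psi_x=\log\tfrac{28}{19}<0.560,\qquad \psi_y=\log\tfrac73-\tfrac14\log\tfrac{19}{3}<0.557.$$
All four numbers are less than $4/7$. Lemma 2 is proved. □

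For $0<\delta\le1$ put
$$\rho(\delta)=1+2^{1-3\delta/7}.$$

**Lemma 3.** *For each $b\ge1$, the pairs $X\subseteq Y$ of subsets of a $b$-element set can be covered by a family of rectangles for which both sums*
$$S_1=\sum|\mathcal A|^{1-\delta/2}|\mathcal B|,\qquad S_2=\sum|\mathcal A|\,|\mathcal B|^{1-\delta}$$
*are at most $3(b+2)^4\rho(\delta)^b$.*

*Proof.* Say that a pair has type $(\alpha,\beta,\gamma)$ if $|X|=\alpha$, $|Y\setminus X|=\beta$, and $\gamma=b-|Y|$. The number of such pairs is
$$D=\binom b\gamma\binom{\alpha+\beta}{\alpha}=\binom b\alpha\binom{\gamma+\beta}{\gamma}.$$
We cover each type separately. Put $\beta_1=\lceil3\beta/4\rceil$ and $\beta_2=\beta-\beta_1$. A set $S$ of size $\alpha+\beta_1$ defines a rectangle: $\mathcal A$ consists of its subsets of size $\alpha$, and $\mathcal B$ of its supersets of size $\alpha+\beta$. By (2), the sizes of these families satisfy
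$$A=\binom{\alpha+\beta_1}{\alpha}\ge\frac{2^{E(\alpha,3\beta/4)}}{b+1},\qquad B=\binom{\gamma+\beta_2}{\gamma}\ge\frac1{b+1}\binom{\gamma+\beta_2+1}{\gamma}\ge\frac{2^{E(\gamma,\beta/4)}}{(b+2)^2}.$$

By symmetry, a uniformly random $S$ covers a given pair of this type with probability $AB/D$. Choose $\lceil2bD/(AB)\rceil\le3bD/(AB)$ sets independently. The expected number of uncovered pairs is at most $3^be^{-2b}<1$, so some choice covers the whole type. This choice contributes at most $3bDA^{-\delta/2}$ to $S_1$ and at most $3bDB^{-\delta}$ to $S_2$.

Lemma 2 gives
$$E(\alpha,\beta)-\tfrac\delta2E(\alpha,\tfrac34\beta)\le(1-\delta)(\alpha+\beta)+\tfrac{4\delta}7(\alpha+\beta)=\bigl(1-\tfrac{3\delta}7\bigr)(b-\gamma).$$
In the same way, $E(\gamma,\beta)-\delta E(\gamma,\beta/4)\le(1-3\delta/7)(b-\alpha)$. Consequently,
$$DA^{-\delta/2}\le(b+1)\binom b\gamma2^{(1-3\delta/7)(b-\gamma)},\qquad DB^{-\delta}\le(b+2)^2\binom b\alpha2^{(1-3\delta/7)(b-\alpha)}.$$
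There are at most $b+1$ types with a given $\gamma$, and at most $b+1$ with a given $\alpha$. Summing by the binomial formula yields both bounds. Lemma 3 is proved. □

## 3. THE ALGORITHM FOR THE PRESCRIBED CHOICE OF SUPPLIERS

The $(\max,+)$-product of matrices $U$ and $W$ has the entries $\max_k(U_{ik}+W_{kj})$. The next lemma holds for an arbitrary table of numbers $\varphi_0(Y)$ and $\varphi_i(Y)$.

**Lemma 4.** *Fix $0<\delta\le1$ and $\varepsilon>0$. Suppose that, for $s\le2^m$, the $(\max,+)$-product of $s\times s$ matrices whose entries are sums of at most $m+1$ numbers of the table can be found in time $Ts^{3-\delta}$, where $T\ge1$. Then all $2^m$ values (1) can be found with*
$$T(\rho(\delta)+\varepsilon)^m\,\mathrm{poly}(m)$$
*operations, each addition or comparison of such sums being counted as one operation.*

*Proof.* Choose a constant $b$ with $3(b+2)^4\rho(\delta)^b\le(\rho(\delta)+\varepsilon)^b$. The covering of Lemma 3 is then a fixed finite object. Split $I$ into $q=\lfloor m/b\rfloor$ blocks of size $b$ and a remainder. Cover the nested pairs in the remainder by rectangles with one pair each. This affects only a constant factor, and we omit the remainder from the notation.

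Choose a rectangle $(\mathcal A_t,\mathcal B_t)$ of the covering in each block $t$. Taking unions over the blocks, we obtain a rectangle
$$\mathcal A=\mathcal A_1\times\dots\times\mathcal A_q,\qquad \mathcal B=\mathcal B_1\times\dots\times\mathcal B_q$$
on $I$. These rectangles cover all pairs $X\subseteq Y\subseteq I$. Hence it suffices to process them one at a time: for each $X\in\mathcal A$, we maximize the expression in (1) over $Y\in\mathcal B$ and update the stored record for $X$. Overlaps of rectangles do not affect a maximum.

Let $\mathcal A'$ be the shortest initial subproduct of $\mathcal A$ with $|\mathcal A'|\ge|\mathcal A|^{1/2}$, and let $\mathcal A''$ be the product of the other factors. Each factor has at most $2^b$ elements, so $|\mathcal A''|\ge2^{-b}|\mathcal A|^{1/2}$. For $X'\in\mathcal A'$, $X''\in\mathcal A''$, and $Y\in\mathcal B$, put
$$U_{X'Y}=\varphi_0(Y)+\sum_{i\in X'}\varphi_i(Y),\qquad W_{YX''}=\sum_{i\in X''}\varphi_i(Y).$$
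The entry $(X',X'')$ of the $(\max,+)$-product of $U$ and $W$ is the required maximum for $X=X'\cup X''$.

Let $s=\min(|\mathcal A'|,|\mathcal A''|,|\mathcal B|)$. Repeating rows and columns if necessary, cut this product into at most $8|\mathcal A||\mathcal B|/s^3$ square products of order $s$. Forming the matrices of one square product and updating the records take $s^2\mathrm{poly}(m)$ operations. Up to the factor $T\,\mathrm{poly}(m)$, the rectangle therefore costs
$$|\mathcal A||\mathcal B|s^{-\delta}\le2^b|\mathcal A|^{1-\delta/2}|\mathcal B|+|\mathcal A||\mathcal B|^{1-\delta}.$$
Both terms on the right are multiplicative over the blocks. Their sum over all rectangles is $2^bS_1^q+S_2^q=O((\rho(\delta)+\varepsilon)^m)$. Lemma 4 is proved. □

We use two known algorithms for the square products.

(A) For fixed $\varepsilon'>0$ and integer entries of absolute value at most $K$, the product takes $Ks^{\omega+\varepsilon'}\mathrm{poly}(\log K,\log s)$ bit operations [18]. One replaces an entry $z$ by $(s+1)^{z+K}$, multiplies the integer matrices, and reads off the positions of the leading digits. Here $\omega$ is the exponent over $\mathbb Q$, which equals that over $\mathbb C$ [19, Ch. 15].

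(B) For arbitrary real entries, there is a Las Vegas algorithm with expected time $O(s^{2.998})$ whose only operations on the entries are additions, subtractions, and comparisons, each of unit cost [10, Theorem 2].

**Theorem 1.** *Consider the problem with the prescribed choice of suppliers, arbitrary preferences, and finite data that are integers in $[0,P]$. All values $L(X)$, $X\subseteq I$, and an optimal noncooperative solution can be found*

*(a) deterministically in time $\bigl(1+2^{(3\omega-2)/7}+\varepsilon\bigr)^mP^2\,\mathrm{poly}(m,n,\log P)$ for every fixed $\varepsilon>0$, and in particular in time $2.66^mP^2\,\mathrm{poly}(m,n,\log P)$;*

*(b) by a Las Vegas algorithm in expected time $2.999^m\,\mathrm{poly}(m,n,\log P)$, if additions, subtractions, and comparisons of numbers have unit cost.*

*Proof.* The table in (1) is computed in time $2^m\mathrm{poly}(m,n,\log P)$. Its entries are at most $P^2\mathrm{poly}(m,n)$ in absolute value.

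For (a), apply Lemma 4 with algorithm (A) and $\delta=3-\omega-\varepsilon'$, where $\varepsilon'$ is small. We have $\rho(3-\omega)=1+2^{(3\omega-2)/7}$, which is less than $2.66$ since $\omega<2.372$ [8].

For (b), apply Lemma 4 with algorithm (B) and $\delta=0.002$. Expected times add up, and $\rho(0.002)<2.999$. Multiplication by $Q$ and reduction modulo $Q$ take $\mathrm{poly}(m,n,\log P)$ of the permitted operations.

In both cases Lemma 1 gives all values $L(X)$. Take a maximizer $X$ and find a noncooperative response to it by examining the at most $2^m$ sets $Z$. Theorem 1 is proved. □

The argument uses only the independence of $r_i(Y)$ from ownership, so it applies to other models as well. In the discrete $(r|p)$-centroid problem [20], there are no opening costs, the leader opens $p$ sites, and the follower opens $r$ other sites to capture as much demand as possible.

**Corollary.** *Suppose that both sides choose among the same $m\ge p+r$ sites, the preferences are strict, and the demands are integers in $[0,P]$. Then the bounds of Theorem 1 hold for the $(r|p)$-centroid problem, with $P$ in place of $P^2$.*

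*Proof.* Let $r_i(Y)$ be the demand attracted by $i\in Y$. Put $\varphi_i(Y)=-r_i(Y)$. Put $\varphi_0(Y)=0$ if $|Y|=p+r$, and $\varphi_0(Y)=-Q$ otherwise. For $|X|=p$, the demand retained by the leader is $-\Phi(X)$, and Lemma 4 applies. □

## 4. THE FREE CHOICE OF SUPPLIERS

We first build an instance in which both sides are made to open one third of each block of sites. The construction serves for both reductions.

Fix an integer $a\ge2$ and put $b=3a$. There are $q$ blocks of $b$ *main* sites each, and three further sites $u$, $v$, and $e$. Thus $m=qb+3$. From now on, $X$ and $Z$ denote the sets of main sites opened by the two sides. The pair $(X,Z)$ is *balanced* if the disjoint sets $X$ and $Z$ each contain exactly $a$ sites of every block.

A consumer is specified by a positive integer weight $w$ and a list of sites, some of which may be marked *idle*. If a site is written twice, its later occurrence is deleted. The consumer prefers the listed sites, in the order of the list, to all other sites. He brings $w$ at the listed sites that are not idle, and 0 elsewhere.

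Under the free choice, the follower receives $w$ exactly when one of his listed sites that is not idle precedes all listed sites of the leader. If no site is idle, then the profits are monotone and the two rules agree.

Suppose that we are given consumers of two kinds, called *tests*.

- The list of a *$u$-test* starts with $v$, which is not idle, and continues with main sites and possibly $u$. Let $T_u(X,Z)$ be the follower's revenue from all $u$-tests when he opens $Z\cup\{u\}$.
- The list of a *$v$-test* consists of $u$, some main sites, and $v$, in this order, and has no idle sites. Let $T_v(X)$ be the follower's revenue from all $v$-tests when he opens only $v$.

Let $\Omega_u$ and $\Omega_v$ be the total weights of the two kinds, and put $\Omega=\Omega_u+\Omega_v$.

**Lemma 5.** *Given the tests and an integer $\theta$, one can construct in polynomial time an instance with the free choice and a number $R$ such that the leader's optimal profit is at least $R$ if and only if*
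$$T_u(X,Z)-T_v(X)>\theta\quad\text{for some balanced pair }(X,Z).\tag{3}$$
*For fixed $a$, the instance has $O(q)$ consumers besides the tests, none of them has idle sites, and its finite data are $O(q(\Omega+|\theta|+1))$.*

*Proof.* Put $K=\Omega+|\theta|+1$. In each block add two groups of consumers:

1. for each ordered pair of distinct sites $i,i'$, a consumer with list $(v,i,i')$ and weight $12aK$;
2. for each ordered triple of sites $i,i',i''$, repetitions allowed, a consumer with list $(u,i,i',i'',v)$ and weight $K$.

Let $\Lambda$ be the total weight of these consumers and the tests, and put $R=\Lambda+|\theta|+1$. Add a consumer with list $(u,v)$ and weight $2R$, and a consumer with list $(v,e)$ and weight $R$.

The leader may open the main sites and $e$ at no cost, and cannot open $u$ or $v$. The follower cannot open $e$. He pays $12aK(b-1)$ for each main site, and
$$g_u=R+Kqb^3+\Omega_v,\qquad g_v=2R+12aKqb(b-1)+\Omega_u-4a^3Kq-\theta.$$
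Note that $g_v\ge2R-|\theta|>0$.

If the follower opens neither $u$ nor $v$, he earns at most $\Lambda<R$. If he opens both, he earns at most $(\Lambda+3R)-(3R-|\theta|)<R$. By opening only $u$ he earns at least $R$. Hence he opens exactly one of $u$ and $v$. Let $\eta_t$ be the number of sites of block $t$ outside $X$, and let $\zeta_t$ be the number of its sites in $Z$.

Suppose that he opens $u$. He receives the full weight of group 2 and of the $v$-tests. A consumer $(v,i,i')$ pays him if $i\in Z$, or if $i$ is closed and $i'\in Z$. In block $t$ there are $(b-1)\zeta_t+\zeta_t(\eta_t-\zeta_t)$ such consumers. After subtracting the costs, his profit is
$$F_u(X,Z)=R+12aK\sum_t\zeta_t(\eta_t-\zeta_t)+T_u(X,Z).$$

Suppose that he opens $v$. He receives the full weight of group 1 and of the $u$-tests. Closing a main site loses him at most
$$3b^2K+\Omega<(27a^2+1)K\le12aK(b-1),$$
which is less than its cost. Hence $Z=\varnothing$, and his profit is
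$$F_v(X)=R+K\sum_t(\eta_t^3+4a^3)+T_v(X)+\theta.$$

The leader earns at least $R$ if he opens $e$ and the follower does not open $v$. Otherwise he earns at most $\Lambda<R$. Thus, when $e$ is open, a noncooperative follower chooses $v$ in case of a tie. It follows that the leader can earn at least $R$ if and only if $F_u(X,Z)>F_v(X)$ for some $X$ and $Z$.

Now use the identity
$$\eta^3+4a^3-12a\zeta(\eta-\zeta)=(\eta-2a)^2(\eta+a)+3a(\eta-2\zeta)^2.$$
For integers $\eta,\zeta\ge0$, the right side vanishes if $(\eta,\zeta)=(2a,a)$ and is at least 1 otherwise. Therefore, for a balanced pair,
$$F_u-F_v=T_u-T_v-\theta,$$
while for every other pair $F_u-F_v\le-K+\Omega+|\theta|<0$. Lemma 5 is proved. □

An ordering $\pi$ of the sites within each of several blocks divides each of these blocks into a first, a middle, and a last third. Let $X^\pi$, $Z^\pi$, and $A^\pi$ be the unions of the first, middle, and last thirds. In a list we write these sets block by block, in the order given by $\pi$.

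We use the following symmetry. Permutations within the blocks act transitively on the balanced pairs. Hence, if a family of tests is invariant under these permutations, the follower's revenue from it is the same at all balanced pairs, and can be computed by inspecting one of them.

**Theorem 2.** *Let $1<c<3$. Suppose that the leader's optimal profit in the problem with the free choice of suppliers can be found in time $c^m\mathrm{poly}(m,n,P)$. Then, for every $\varepsilon>0$, satisfiability of a CNF with $N$ variables and $M$ clauses of arbitrary width can be decided in time*
$$\bigl(2^{\log_3c}+\varepsilon\bigr)^N\mathrm{poly}(N+M).$$

*Proof.* First suppose that every clause has at most $k$ literals. A *pattern* of a block is an ordered partition of it into three sets of size $a$. Put $\ell=\lfloor\log((3a)!/(a!)^3)\rfloor$ and fix a surjection from the patterns onto $\{0,1\}^\ell$. Split the variables into $q=\lceil N/\ell\rceil$ groups of size at most $\ell$, one for each block. A balanced pair determines a pattern in every block, and so encodes an assignment. Every assignment is encoded by some balanced pair.

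Take a clause $C$ and the $k_C\le k$ blocks that contain its variables. For each ordering $\pi$ of these blocks, introduce a $u$-test of weight 1 with the list
$$(v,\ Z^\pi,\ A^\pi),$$
in which the sites of $Z^\pi$ are idle. Append $u$ to the list if the patterns $(X^\pi,Z^\pi,A^\pi)$ satisfy $C$. There are no $v$-tests.

Without the appended sites, the family of tests is invariant, and it gives a constant revenue $T_0$ at the balanced pairs. An appended $u$ adds 1 exactly when the leader has no site in $Z^\pi\cup A^\pi$ and the follower has no site in $A^\pi$. This is where the free choice is used: the follower's own facilities in $Z^\pi$ do not prevent him from serving the consumer at $u$.

For a balanced pair, this condition says that $X$ and $Z$ coincide with $X^\pi$ and $Z^\pi$ on the blocks of $C$. It holds for exactly $\mu_C=(a!)^{3k_C}$ orderings. Thus
$$T_u(X,Z)=T_0+\sum_{C\text{ satisfied}}\mu_C.$$
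With $\theta=T_0+\sum_C\mu_C-1$, condition (3) is equivalent to satisfiability.

For fixed $a$, the instance of Lemma 5 has $n,P\le2^{O(k)}\mathrm{poly}(N+M)$ and $m\le3aN/\ell+O(1)$. Moreover, $3a/\ell\to1/\log3$ as $a\to\infty$. Put $\lambda=2^{\log_3c}+\varepsilon$ and take $a$ sufficiently large. Then formulas of width $k$ are decided in time $\lambda^N2^{O(k)}\mathrm{poly}(N+M)$.

For an arbitrary formula, put $k=\lceil\log_\lambda(N+M)\rceil$ and branch as in [16]. While some clause has more than $k$ literals, either replace it by its first $k$ literals, or set these $k$ literals to false. We may assume that they involve distinct variables. The formula is satisfiable if and only if the formula at some leaf is satisfiable.

A path contains at most $M$ steps of the first kind. Hence the number of leaves reached with exactly $h$ steps of the second kind is at most
$$\binom{M+h}{h}\le(N+M)^h\le\lambda^{kh}.$$
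Each such leaf has width at most $k$ and at most $N-kh$ variables. Since $2^{O(k)}=\mathrm{poly}(N+M)$, summation over $h\le N$ gives time $\lambda^N\mathrm{poly}(N+M)$. Theorem 2 is proved. □

Thus, unless satisfiability of general CNFs admits a base less than 2, enumeration has the optimal base for the free choice. By Theorem 1, it does not for the prescribed choice.

## 5. A LIMIT FOR THE PRESCRIBED CHOICE OF SUPPLIERS

The ordinary facility location problem is solved in time $2^m$, up to a polynomial factor, and one may ask whether the bilevel problem can be solved as fast. We show what this would entail.

Under the prescribed choice, a test cannot skip the follower's own facilities. We therefore store the follower's variables in the set of closed sites. This set must avoid the leader's sites, as a codeword must respect the defective cells of a memory in [17]. We identify the subsets of a block with their indicator vectors.

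**Lemma 6.** *Let $a$ be sufficiently large, $b=3a$, and $\ell=\lfloor\log(\binom{2a}{a}/(2b))\rfloor$. There exist*

*(i) a set $H\subseteq\{0,1\}^b$ with $|H|\le\lceil b2^b/\binom ba\rceil$ such that every vector is of the form $h\oplus x$, where $h\in H$ and $x$ has exactly $a$ ones;*

*(ii) a map $\chi$ from the $a$-subsets of a block to $\{0,1\}^\ell$ that, for every $a$-subset $X$, takes all $2^\ell$ values on the $a$-subsets disjoint from $X$.*

*Proof.* Choose the elements of $H$ and the values of $\chi$ uniformly and independently. Property (i) fails with probability at most $2^be^{-b}<1$. Property (ii) fails with probability at most $2^{b+\ell}e^{-2b}<1$, since $\ell\le b$. Lemma 6 is proved. □

**Theorem 3.** *Let $c>1$. Suppose that the leader's optimal profit in the problem with the prescribed choice of suppliers and monotone profits can be found in time $c^m\mathrm{poly}(m,n,P)$. Then, for every $\varepsilon>0$, the size of a maximum cut in a graph with $N$ vertices can be found in time $O\bigl((2(c/3)^{3/5}+\varepsilon)^N\bigr)$.*

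*Proof.* Add isolated vertices so that the graph has $q(b+\ell)$ vertices with $q\ge2$. Identify $qb$ of them with the main sites. Divide the others, called *coded* vertices, into $q$ groups of size $\ell$, one for each block.

Fix $h\in H^q$. A balanced pair defines a cut as follows. A main site $i$ lies on the side $x_i\oplus h_i$, where $x$ is the indicator vector of $X$. The sides of the coded vertices of a block are given by the value of $\chi$ on the set of closed sites of this block. By Lemma 6, every cut arises from some $h$ and some balanced pair.

For each edge, fix two distinct blocks that include the blocks of its ends. Put $\mu=((2a)!\,a!)^2$.

*Edges joining two main sites.* Take each set $X^0$ that has $a$ sites in each of the two blocks and leaves the edge uncut. Introduce a $v$-test of weight $\mu$ whose main sites are the sites of these blocks outside $X^0$. At a balanced pair, this test contributes to $T_v(X)$ exactly when $X$ coincides with $X^0$ on the two blocks. Hence $T_v(X)$ is $\mu$ times the number of uncut edges of this kind.

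*Edges with a coded end.* For each ordering $\pi$ of the two blocks, introduce $b$ $u$-tests of weight 1 with lists of the form $(v,A^\pi,\text{tail})$. If $A^\pi$ is the set of closed sites of these blocks, then the indicator that the edge is cut is one of $0$, $1$, $1-x_i$, and $x_i$, where $i$ is an end of the edge. Choose the tails accordingly, and leave all remaining tails empty:

| Indicator | Nonempty tails |
|---|---|
| $0$ | $2a-1$ copies of $(u)$ |
| $1$ | $2a$ copies of $(u)$ |
| $1-x_i$ | $2a-1$ copies of $(u)$ and one $(i,u)$ |
| $x_i$ | $(i',u)$ for every $i'\ne i$ in the block of $i$ |

Without the tails the family is invariant, and it gives a constant revenue at the balanced pairs. A tail matters only if all sites of $A^\pi$ are closed. In that case $(u)$ adds 1 to the follower's revenue, and $(i',u)$ adds $1-x_{i'}$. The latter is also true for $i'\in A^\pi$, since then $x_{i'}=0$. At a balanced pair,
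$$\sum_{i'\ne i}(1-x_{i'})=2a-1+x_i,$$
where the sum is over the block of $i$. So in each row of the table the tails add $2a-1$ plus the indicator. For exactly $\mu$ orderings $\pi$, all sites of $A^\pi$ are closed.

Combining the two kinds of edges, we obtain at all balanced pairs
$$T_u(X,Z)-T_v(X)=T_1+\mu\cdot(\text{size of the cut}),$$
where the constant $T_1$ is computable in polynomial time. With $\theta=T_1+\mu\kappa-1$, Lemma 5 decides whether some cut associated with $h$ has size at least $\kappa$. No site is idle, so the profits are monotone and this is an instance with the prescribed choice. For fixed $a$, both $n$ and $P$ are polynomial in $N$.

Trying all $h$ and $\kappa$ takes time $(|H|c^b)^q\,\mathrm{poly}(N)$, where $q=N/(b+\ell)+O(1)$. As $a\to\infty$, we have $\ell/b\to2/3$ and $\limsup|H|^{1/b}\le2^{5/3}/3$. Therefore
$$\limsup_{a\to\infty}\,(|H|c^b)^{1/(b+\ell)}\le\bigl(2^{5/3}c/3\bigr)^{3/5}=2(c/3)^{3/5}.$$
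Theorem 3 is proved. □

For $c=2$, Theorem 3 gives time $O(1.569^N)$ for the maximum cut in arbitrary graphs. This is smaller than the bound $2^{\omega N/3+o(N)}$ of [13] even if $\omega=2$. The latter exponent has recently been lowered by a constant; see [21, Section 11]. The optimal base for the prescribed choice of suppliers remains open.

## REFERENCES

1. V. L. Beresnev and A. A. Mel'nikov, "The Branch-and-Bound Algorithm for a Competitive Facility Location Problem with the Prescribed Choice of Suppliers," J. Appl. Indust. Math. **8** (2), 177–189 (2014).
2. A. A. Mel'nikov, "Computational Complexity of the Discrete Competitive Facility Location Problem," J. Appl. Indust. Math. **8** (4), 557–567 (2014).
3. V. L. Beresnev, "Local Search Algorithms for the Problem of Competitive Location of Enterprises," Automation and Remote Control **73** (3), 425–439 (2012).
4. V. Beresnev, "Branch-and-Bound Algorithm for a Competitive Facility Location Problem," Comput. Oper. Res. **40**, 2062–2070 (2013).
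5. M. Qi, R. Jiang, and S. Shen, "Sequential Competitive Facility Location: Exact and Approximate Algorithms," arXiv:2103.04259.
6. Y.-Q. Guo, Y.-R. Wang, W.-K. Chen, and Y.-H. Dai, "An Efficient Branch-and-Cut Approach for the Sequential Competitive Facility Location Problem under Partially Binary Rule," arXiv:2508.08135.
7. F. V. Fomin, P. A. Golovach, T. Inamdar, N. Purohit, and S. Saurabh, "Exact Exponential Algorithms for Clustering Problems," arXiv:2208.06847.
8. V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, "New Bounds for Matrix Multiplication: From Alpha to Omega," in *Proc. SODA 2024*.
9. OpenAI, "An Upper Bound of 9/4 for the Matrix Multiplication Exponent," Preprint (2026), github.com/openai/math.
10. J. Alman and V. Vassilevska Williams, "Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse Lopsided Graphs," arXiv:2610.06783.
11. K. Kutzkov, "Accumulating Pruning Constraints: New Exact Polynomial-Space Algorithms for Max 2-SAT," arXiv:2610.39992.
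12. M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi, "After ETH: Foundations of Subexponential Parameterized Algorithms," arXiv:2612.03668.
13. R. Williams, "A New Algorithm for Optimal 2-Constraint Satisfaction and Its Implications," Theoret. Comput. Sci. **348**, 357–365 (2005).
14. D. Chistikov, Sz. Iván, A. Lubiw, and J. Shallit, "Fractional Coverings, Greedy Coverings, and Rectifier Networks," in *Proc. STACS 2017*.
15. D. Lokshtanov, D. Marx, and S. Saurabh, "Known Algorithms on Graphs of Bounded Treewidth Are Probably Optimal," ACM Trans. Algorithms **14** (2), Article 13 (2018).
16. R. Schuler, "An Algorithm for the Satisfiability Problem of Formulas in Conjunctive Normal Form," J. Algorithms **54** (1), 40–44 (2005).
17. A. V. Kuznetsov and B. S. Tsybakov, "Coding in a Memory with Defective Cells," Probl. Peredachi Inf. **10** (2), 52–60 (1974).
18. N. Alon, Z. Galil, and O. Margalit, "On the Exponent of the All Pairs Shortest Path Problem," J. Comput. System Sci. **54** (2), 255–262 (1997).
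19. P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory* (Springer, Berlin, 1997).
20. S. L. Hakimi, "On Locating New Facilities in a Competitive Environment," Eur. J. Oper. Res. **12**, 29–35 (1983).
21. "A Refutation of #ETH via Ring CSPs, and Its Algorithmic Consequences," arXiv:2612.34699.
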